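# How Large Can Martingale Difference Correlation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale difference correlation (MDC) is bounded by one, but it usually falls short of one even when the predictor is the response itself. We study $M_q$, the supremum of the squared MDC over all integrable $q$-dimensional predictors, for a fixed scalar response $V$ with finite variance. For $q=1$ we give an exact formula and an optimal predictor. If $V$ is not two-valued, we show that $M_q<1$ for every $q$, that $M_q\to1$, and we find the order of $1-M_q$ with no further assumption. For such a response with finite kurtosis $\kappa$ and skewness $\gamma$, the relation
$$1-M_q\sim\frac{\kappa-\gamma^2-1}{4\sqrt q}$$
holds if and only if $t^6P(|V|>t)\to0$. For power tails of index $\alpha\in(2,6)$, the order is $q^{-(\alpha-2)/(\alpha+2)}$. These rates are achieved by surrounding one informative coordinate with spherical noise.

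KEY WORDS: Attainable bound; Conditional mean; Distance variance; Grouped predictors; Pearson's inequality.

## 1. INTRODUCTION

Shao and Zhang (2014) introduced the martingale difference correlation to quantify how the conditional mean of a scalar $V$ depends on a vector $U\in\mathbf R^q$, and used it to rank covariates. Their Theorem 1 gives $\mathrm{MDC}(V|U)\le1$ and, for a normal pair with correlation $\rho$, $\mathrm{MDC}(V|U)^2\approx0.891\rho^2$. Their Remark 1 observes that $\mathrm{MDC}(V|V)$ need not equal one, in contrast to the distance correlation of Székely, Rizzo, and Bakirov (2007). The upper end of the MDC scale is thus left without an interpretation. Can another predictor score higher than the response itself, and how far can the bound of one be lowered?

For Pearson correlation, attainable values are described by the Fréchet–Hoeffding bounds; see Fissler and Pohle (2023) for extensions. Among distance-based quantities, the closest results we know are the following. Edelmann, Richards, and Vogel (2020) bounded the distance standard deviation by the standard deviation and by Gini's mean difference, with two-point laws as extremal cases. Çamkıran (2023) found the largest distance covariance for given support diameters, and gave an example in which independent noise slightly raises distance correlation. A separate line of work shows that distance and kernel statistics behave like linear ones in high dimension (El Karoui 2010; Zhang, Yao, and Shao 2018; Zhu et al. 2020). That linearization suggests that MDC can approach one as $q$ grows, and it is the idea behind our construction. It does not provide a bound that holds for every predictor.

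We study
$$M_q(V)=\sup\{\mathrm{MDC}(V|U)^2:\ U\in\mathbf R^q,\ E|U|<\infty\},\tag{1}$$
where the law of $V$ is fixed and the joint law is otherwise arbitrary. We compute $M_1(V)$ for every response with finite variance. For each such response that is not two-valued, we determine the order of $1-M_q(V)$. For sufficiently light tails we also find the leading constant, which is a quarter of the gap in the inequality $\kappa\ge\gamma^2+1$ of Pearson (1916). Although this constant involves only four moments, it is correct exactly under a sixth-order tail condition.

For a normal response, scalar predictors can raise $0.891$ only to about $0.893$, whereas $q$-dimensional predictors reach $1-\{1+o(1)\}/(2\sqrt q)$ and no more. We are not aware of an earlier determination of (1) for any response that is not two-valued.

Section 2 treats scalar predictors and Section 3 vector predictors. Section 4 gives examples and consequences for ranking, and Section 5 is a discussion. All proofs are in the Technical Appendix.

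We use the following conventions. Since MDC is invariant under affine changes of the response, we assume **$EV=0$ and $EV^2=1$** throughout. A prime marks an independent copy, and $|\cdot|$ is the Euclidean norm. We write $\langle g,h\rangle=E(gh)$, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the Hilbert–Schmidt norm of an operator. The operator $h\mapsto\langle g,h\rangle g$ is $g\otimes g$, and $A\preceq B$ means that $B-A$ is nonnegative definite. The symbol $\asymp$ denotes a ratio bounded away from zero and infinity.

## 2. SCALAR PREDICTORS

Let $Q$ be the quantile function of $V$ and let $\xi$ be uniform on $(0,1)$. Put
$$L(u)=\int_u^1Q(v)\,dv,\qquad D(u)=\frac{L(u)}{u(1-u)},\qquad \Lambda(u)=L(u)D(u).$$
Then $\Lambda(u)\in[0,1]$ is the squared correlation between $Q(\xi)$ and $\mathbf 1(\xi>u)$.

**Theorem 1.** For every standardized response,
$$M_1(V)=\left[\int_0^1\Lambda(u)\{\Lambda(u)+2Q(u)^2\}\,du\right]^{1/2}.\tag{2}$$
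The supremum is attained by $(V,U)=(Q(\xi),G(\xi))$, where
$$G(u)=D(u)Q(u)+\int_{1/2}^uD(v)^2\,dv$$
is nondecreasing and integrable.

*Remark 1.* The sample MDC of Shao and Zhang (2014) is the population MDC of the empirical distribution. Hence (2), evaluated at the standardized empirical law of the response, bounds every squared marginal utility in their screening procedure. This holds for each dataset with a nonconstant response, whatever the number of covariates.

*Remark 2.* The bound can be arbitrarily small. Let $W$ be symmetric with $P(|W|>t)=t^{-\alpha}$ for $t\ge1$, where $\alpha>2$, and let $V=W/\|W\|$. For $v\le1/2$, the integral of the quantile function of $W$ over $(1-v,1)$ is at most $\sqrt{2v}$. Therefore $\Lambda\le4/EW^2\le2(\alpha-2)$, and $M_1(V)^2\le6(\alpha-2)$.

## 3. VECTOR PREDICTORS

The sequence $M_q(V)$ is nondecreasing. If $V$ is two-valued, then $\mathrm{MDC}(V|V)=1$, so $M_q(V)=1$ for all $q$. For any other response, define
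$$\Delta=\inf_{x,y\in\mathbf R}E(V^2-xV-y)^2\in(0,\infty].$$
When $\kappa=EV^4$ is finite, $\Delta=\kappa-\gamma^2-1$ with $\gamma=EV^3$. Otherwise $\Delta=\infty$.

**Theorem 2.** Suppose that $V$ is not two-valued.

1. We have $\liminf_{q\to\infty}\sqrt q\,\{1-M_q(V)\}\ge\Delta/4$. In particular, $M_q(V)<1$ for every $q$.
2. If $EV^4<\infty$, then $\sqrt q\,\{1-M_q(V)\}\to\Delta/4$ if and only if $t^6P(|V|>t)\to0$ as $t\to\infty$.

To cover heavier tails, let $V_t=\max\{-t,\min(V,t)\}$ and $T(t)=E(V-V_t)^2$, and set
$$\Psi_q(V)=\inf_{t\ge1}\left\{\frac{t^4}{q}+\frac{(EV_t^4)^2}{t^4}+T(t)\right\}.\tag{3}$$

**Theorem 3.** Suppose that $V$ is not two-valued. There is a constant $c_V>0$, depending only on the law of $V$, such that
$$c_V\Psi_q(V)\le1-M_q(V)\le54\,\Psi_q(V)\qquad\text{for all }q\ge1.$$
In particular, $M_q(V)\to1$. If $P(|V|>t)\asymp t^{-\alpha}$ as $t\to\infty$ for some $\alpha>2$, then
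$$1-M_q(V)\asymp q^{-\min\{1/2,\ (\alpha-2)/(\alpha+2)\}}.$$

The predictors that achieve these rates, and the constant in Theorem 2, have the form
$$U=\left(\delta\psi,\ \sqrt{1-\delta^2\psi^2}\,Z\right).\tag{4}$$
Here $\delta>0$, $\psi$ is a function of $V$ with $|\delta\psi|\le1$, and $Z$ is uniform on the unit sphere of $\mathbf R^{q-1}$ and independent of $V$.

With $\psi=V_t$ and $\delta=1/t$, the three terms in (3) correspond to the fluctuation of the noise, the remaining nonlinearity of the distance, and the truncation of the response. Theorem 3 says that no other predictor improves the order of their sum.

Pairwise distances under (4) are nearly constant when $\delta$ is small and $q$ is large. This feature is unavoidable.

**Proposition 1.** Suppose that $V$ is not two-valued, and that integrable predictors $U_n\in\mathbf R^{q_n}$ satisfy $\mathrm{MDC}(V|U_n)\to1$. Then $q_n\to\infty$, and there are constants $d_n>0$ such that $|U_n-U_n'|/d_n\to1$ in probability.

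## 4. EXAMPLES AND CONSEQUENCES FOR RANKING

Table 1 evaluates the results for three laws. The normal entry for $M_1$ is a numerical evaluation of (2), and $\zeta$ is the Riemann zeta function.

Table 1. Self-correlation and attainable bounds

| Response | $\mathrm{MDC}(V\mid V)^2$ | $M_1(V)$ | $\lim\sqrt q\,\{1-M_q(V)\}$ |
|---|---|---|---|
| Uniform | $3/\sqrt{10}\approx0.949$ | $3/\sqrt{10}$ | $1/5$ |
| Normal | $\approx0.891$ | $\approx0.893$ | $1/2$ |
| Exponential | $\sqrt3/2\approx0.866$ | $2\sqrt{\zeta(3)-1}\approx0.899$ | $1$ |

The same bounds describe how far the score of a given covariate $X$ can be raised without adding information. Call $U$ a *recoding* of $X$ if $U$ and $V$ are conditionally independent given $X$.

**Proposition 2.** Let $m=E(V|X)$ and suppose that $\eta^2=Em^2>0$. The supremum of $\mathrm{MDC}(V|U)^2$ over integrable recodings $U\in\mathbf R^q$ of $X$ equals $\eta^2M_q(m/\eta)$. As $q\to\infty$, it converges to the correlation ratio $\eta^2$.

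For a normal pair $(X,V)$ with correlation $\rho\neq0$, this supremum is
$$\rho^2\left\{1-\frac{1+o(1)}{2\sqrt q}\right\}.$$
If $\rho^2>M_1(V)\approx0.893$ and $q$ is large, a vector built from $X$ and independent noise therefore outranks every scalar predictor, including $V$ itself. By Remark 2 and Theorem 3, the factor by which recoding can increase MDC is unbounded over responses with finite variance.

## 5. DISCUSSION AND CONCLUSIONS

The range of MDC depends on the response law and on the dimension of the predictor. When all covariates are scalar, as in the screening procedures of Shao and Zhang (2014), they share the ceiling (2). Dividing the squared MDC by it preserves their ranking and makes the value one attainable. When groups of different sizes are compared, a larger MDC may reflect added noise.

Our results concern the size of the coefficient and make no claim about the power of tests based on it. The exact value of $M_q$ for fixed $q\ge2$, and the leading constant when the tail condition of Theorem 2 fails, remain open.

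## TECHNICAL APPENDIX

For a nonconstant integrable $U$, define
$$f(x)=E|x-U|-\tfrac12E|U-U'|,\qquad k(x,y)=f(x)+f(y)-|x-y|.$$
We abbreviate $f(U)$, $f(U')$ and $k(U,U')$ to $f$, $f'$ and $k$, and treat other functions likewise.

Lemma 1 of Székely, Rizzo, and Bakirov (2007) states that $|x|=c_q^{-1}\int\{1-\cos(s\cdot x)\}|s|^{-1-q}ds$ for a constant $c_q>0$. Hence $k(x,y)$ is the real inner product of $\Phi(x)$ and $\Phi(y)$ in the corresponding weighted $L^2$ space, where $\Phi(x)(s)=e^{is\cdot x}-Ee^{is\cdot U}$. In particular, $k$ is nonnegative definite and $k(x,x)=2f(x)\ge0$. Also, $f$ is 1-Lipschitz.

Let $K$ be the operator with kernel $k$ on $L^2$ of the underlying probability space. It is nonnegative and has finite trace. The martingale difference divergence is the norm of $E\{V\Phi(U)\}$, and $\mathrm{dvar}(U)^2=Ek^2$ (see also Lyons 2013). Thus
$$\mathrm{MDC}(V|U)^2=\frac{\langle V,KV\rangle}{\|K\|},\qquad 1-\mathrm{MDC}(V|U)^4=\min_{\lambda\in\mathbf R}\|\lambda k-VV'\|^2.\tag{A.1}$$

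We shall use the fact that $0\preceq A\preceq B$ implies $\|A\|\le\|B\|$, which follows from $\mathrm{tr}\{(B-A)(B+A)\}\ge0$.

### A.1 Proof of Theorem 1

For an event $B$, write $e_B=\mathbf 1_B-P(B)$. For scalar $U$, the identity $|x-y|=\int\{\mathbf 1(x>z)-\mathbf 1(y>z)\}^2dz$ gives
$$K_0:=K/2=\int e_{\{U>z\}}\otimes e_{\{U>z\}}\,dz.\tag{A.2}$$
The resulting formula for the distance variance appears in Edelmann, Richards, and Vogel (2020). Put $J(u,v)=\min(u,v)-uv$.

*Step 1: reduction to a measure on $(0,1)$.* Since $\int\|e_{\{U>z\}}-e_{\{\tilde U>z\}}\|^2dz\le E|U-\tilde U|$, the operator (A.2) is continuous in Hilbert–Schmidt norm under $L^1$ convergence of $U$. For the upper bound we may therefore assume that $U$ takes finitely many values $x_0<\dots<x_N$, each with positive probability.

Put $d_i=x_i-x_{i-1}$, $e_i=e_{\{U\ge x_i\}}$ and $c_i=\langle V,e_i\rangle$. Then $K_0=\sum_id_i\,e_i\otimes e_i$. We may assume that some $c_i$ is nonzero, since otherwise the MDC vanishes.

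The next argument is a version of Rayleigh's shorting principle for electrical networks (Doyle and Snell 1984). Let $y_0=0$ and $y_i=y_{i-1}+d_ic_i$, and let $Y=y_i$ on $\{U=x_i\}$. For $z\in(\min y_i,\max y_i)$ different from every $y_i$, let $I(z)$ be the nonempty set of $i$ such that $z$ lies between $y_{i-1}$ and $y_i$. Then
$$e_{\{Y>z\}}=\sum_{i\in I(z)}\mathrm{sgn}(c_i)e_i,\qquad n(z):=\langle V,e_{\{Y>z\}}\rangle=\sum_{i\in I(z)}|c_i|>0.$$
Define $K_1=\int e_{\{Y>z\}}\otimes e_{\{Y>z\}}\,n(z)^{-1}dz$, integrating over this range of $z$. By the Cauchy–Schwarz inequality,
$$\frac{\langle h,e_{\{Y>z\}}\rangle^2}{n(z)}\le\sum_{i\in I(z)}\frac{\langle h,e_i\rangle^2}{|c_i|},$$
with equality for $h=V$. The set $\{z:i\in I(z)\}$ has length $d_i|c_i|$. Integration gives $K_1\preceq K_0$ and $\langle V,K_1V\rangle=\langle V,K_0V\rangle$.

Let $\mu$ be the image of $n(z)^{-1}dz$ under $z\mapsto P(Y\le z)$. Among events of a given probability, $E(V\mathbf 1_B)$ is largest on an upper tail of $V$, so $0<n(z)\le L\{P(Y\le z)\}$. The events $\{Y>z\}$ are nested, so $\|K_1\|^2=\iint J^2\,d\mu\,d\mu$. Therefore
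$$\mathrm{MDC}(V|U)^2\le\frac{\int L^2\,d\mu}{(\iint J^2\,d\mu\,d\mu)^{1/2}}.\tag{A.3}$$

*Step 2: properties of $G$.* The averages of $Q$ over $(0,u)$ and $(u,1)$ are $-(1-u)D(u)$ and $uD(u)$. Thus $-(1-u)D\le Q\le uD$. Hardy's inequality gives $D\in L^2(0,1)$, so $G$ is integrable. From $dD/du=-\{Q+(1-2u)D\}/\{u(1-u)\}$ we obtain
$$dG=D\,dQ+\frac{(uD-Q)\{Q+(1-u)D\}}{u(1-u)}\,du\ge0.$$

Square integrability and monotonicity of $Q$ give $L(u)=o(u^{1/2})$ and $Q(u)=o(u^{-1/2})$ at zero, and likewise at one. Hence the boundary terms at zero and one vanish in the following integrations by parts. At a continuity point $v$ of $Q$,
$$\int_0^vu^2\,dG=v^2D(v)Q(v)+\int_0^v\left\{\frac{L^2}{(1-u)^2}-\frac{2LQ}{1-u}\right\}du=v^2D(v)Q(v)+\frac{L(v)^2}{1-v}.$$
In the same way,
$$\int_v^1(1-u)^2\,dG=-(1-v)^2D(v)Q(v)+\frac{L(v)^2}{v}.$$
Multiply these by $(1-v)^2$ and $v^2$, respectively, and add. This yields
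$$\int J(u,v)^2\,dG(u)=L(v)^2,\tag{A.4}$$
which extends to all $v\in(0,1)$ by continuity. One more integration by parts gives
$$\iint J^2\,dG\,dG=\int L^2\,dG=\int_0^1(L^2D^2+2LDQ^2)\,du.\tag{A.5}$$

*Step 3: conclusion.* The kernel $J^2$ is nonnegative definite. By (A.4), the numerator in (A.3) equals $\iint J^2\,dG\,d\mu$. The Cauchy–Schwarz inequality therefore bounds (A.3) by the square root of (A.5), which is the right side of (2).

For $(V,U)=(Q(\xi),G(\xi))$, formula (A.2) becomes $K_0=\int e_{\{\xi>u\}}\otimes e_{\{\xi>u\}}\,dG(u)$. Both $\langle V,K_0V\rangle$ and $\|K_0\|^2$ then equal (A.5), so the bound is attained. □

### A.2 The construction

Let $q\ge2$ and take $U$ as in (4). Put $c=(1-\delta^2\psi^2)^{1/2}$ and $S=Z\cdot Z'$, so that $ES^2=1/(q-1)$ and $ES^4=3/(q^2-1)$. Define
$$z=U\cdot U'=\delta^2\psi\psi'+cc'S,\qquad g(z)=2(1-\sqrt{1-z}).$$
Since $|U-U'|=\sqrt2-g(z)/\sqrt2$, the kernel $\sqrt2\,k$ is the double centering of $g(z)$. Double centering is an orthogonal projection in $L^2$, so it does not increase errors. Write $\tilde\psi=\psi-E\psi$.

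**Lemma 1.** For every standardized $V$ and every $q$, $1-M_q(V)\le54\Psi_q(V)$. Moreover, $\Psi_q(V)\to0$.

*Proof.* The case $q=1$ is trivial because $\Psi_1\ge1$. Otherwise take $\psi=V_t$ and $\delta=1/t$. On $[-1,1]$ we have $|g(z)-z|\le z^2$, so
$$|g(z)-\delta^2\psi\psi'|\le3|S|+2\delta^4\psi^2\psi'^2.$$
Also, $\|\tilde\psi\tilde\psi'-VV'\|\le2T(t)^{1/2}$. Hence
$$\|\sqrt2\,t^2k-VV'\|\le\frac{3t^2}{\sqrt{q-1}}+\frac{2EV_t^4}{t^2}+2T(t)^{1/2}.$$
The bound follows on squaring and using (A.1) together with $1-\mathrm{MDC}^2\le1-\mathrm{MDC}^4$.

By dominated convergence, $T(t)\to0$ and $EV_t^4/t^2\to0$. The choice $t=q^{1/8}$ then gives $\Psi_q\to0$. □

**Lemma 2.** If $V$ is not two-valued and $t^6P(|V|>t)\to0$, then $\limsup\sqrt q\,\{1-M_q(V)\}\le\Delta/4$.

*Proof.* Let $w=V^2-\gamma V-1$, so that $Ew=0$ and $\|w\|^2=\Delta$. Choose
$$\delta^4=\frac4{\Delta\sqrt q},\qquad t=\frac1{2\delta},\qquad\psi=V_t-\frac{\gamma\delta^2}4(V_t^2-\gamma V_t-1).$$
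Then $|\delta\psi|\le1$ for large $q$. The tail condition gives $T(t)=o(\delta^4)$, so
$$\tilde\psi=V-\gamma\delta^2w/4+o(\delta^2)\quad\text{in }L^2.$$
Moreover, $\psi\to V$ in $L^4$, so $\psi^2-E\psi^2\to\gamma V+w$ in $L^2$. Since $V_t^6/t^2\le V^4$, dominated convergence also gives $\delta^2E\psi^6\to0$.

On $[-1,1]$, $g(z)=z+z^2/4+O(|z|^3)$. Consequently,
$$\left\|g(z)-\delta^2\psi\psi'-\tfrac14\delta^4\psi^2\psi'^2-cc'S\right\|=O(\delta^2q^{-1/2}+q^{-1}+\delta^6E\psi^6)=o(\delta^4).$$
The term $cc'S$ is doubly centered and orthogonal to all functions of $(V,V')$. After double centering, the terms in $Vw'+wV'$ cancel, and we obtain, in $L^2$,
$$\sqrt2\,\delta^{-2}k=(1+\gamma^2\delta^2/4)VV'+\tfrac14\delta^2ww'+\delta^{-2}cc'S+o(\delta^2).$$
By (A.1),
$$1-\mathrm{MDC}(V|U)^4\le\{1+o(1)\}\left\{\frac{\delta^4\Delta^2}{16}+\frac1{(q-1)\delta^4}\right\}=\frac{\Delta+o(1)}{2\sqrt q}.$$
Division by $1+\mathrm{MDC}(V|U)^2$, which tends to 2, completes the proof. □

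### A.3 Inequalities for an arbitrary predictor

Rescale $U$ so that the largest eigenvalue of $K$ is one. The covariance operator of $\Phi(U)$ has the same nonzero eigenvalues as $K$. Let $\phi(x)$ be the coordinate of $\Phi(x)$ along a leading unit eigenvector of that operator. Then $E\phi=0$, $\|\phi\|=1$, and
$$k(x,y)=\phi(x)\phi(y)+r(x,y),$$
where $r$ is a nonnegative definite kernel whose operator $R$ satisfies $R\phi=0$. Put $\varepsilon=\|R\|$. For every $x\in\mathbf R^q$,
$$\phi(x)^2\le2f(x),\qquad Ek(x,U)^2\le2f(x).\tag{A.6}$$
The second bound holds because the covariance operator has operator norm one.

Let $A_t=\{f(U)\le t\}$, where $t>0$ and $P(A_t)>0$. Let $\mathcal H_t$ be the space of mean-zero elements of $L^2$ that vanish off $A_t$. Since $|k(x,y)|\le2\{f(x)f(y)\}^{1/2}$, the set $\{x:f(x)\le t\}$ has diameter at most $4t$. Thus $U$, $f$ and $\phi$ are bounded on $A_t$.

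Let $\Pi$ be the orthogonal projection onto $\{h\in\mathcal H_t:\langle h,\phi\rangle=0\}$, and define
$$w_t=\Pi(\phi^2\mathbf 1_{A_t}),\qquad\tau_t=\frac{E(|U-U'|^2\mathbf 1_{A_t}\mathbf 1_{A_t}')}{2P(A_t)}.$$
Thus $w_t$ is the residual from regressing $\phi^2$ on $1$ and $\phi$ within $A_t$.

**Lemma 3.** For every $h\in\mathcal H_t$,
$$|E(hU)|^2+\langle h,f\rangle^2+\tfrac12\langle h,\phi^2\rangle^2\le2\langle fh,Kh\rangle\le2t\|h\|^2,\tag{A.7}$$
$$|Kh|\le5\sqrt{2t}\,\|h\|\quad\text{almost surely}.\tag{A.8}$$
Furthermore,
$$4t^2\varepsilon^2\ge\frac{(\tau_t-2t)_+^2}{q}+\frac{\|w_t\|^4}4.\tag{A.9}$$

*Proof of (A.7).* Multiply $|U-U'|^2=(f+f'-k)^2$ by $hh'$ and take expectations. Since $Eh=0$,
$$-2|E(hU)|^2=2\langle h,f\rangle^2-4\langle fh,Kh\rangle+E(hh'k^2).$$
By the Schur product theorem, $k^2-\phi^2\phi'^2=r(r+2\phi\phi')$ is nonnegative definite. Hence $E(hh'k^2)\ge\langle h,\phi^2\rangle^2$, which proves the first inequality. The second follows from $\|fh\|\le t\|h\|$ and $\|Kh\|\le\|h\|$.

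*Proof of (A.8).* For a continuous function $p$ on $\mathbf R^q$, define the seminorm
$$\sigma(p)=\sup_{h\in\mathcal H_t,\ \|h\|\le1}\langle h,p(U)\rangle=\left[\frac{E\{(p(U)-p(U'))^2\mathbf 1_{A_t}\mathbf 1'_{A_t}\}}{2P(A_t)}\right]^{1/2}.$$
By (A.7), both $f$ and $y\mapsto\theta\cdot y$, for $|\theta|=1$, have seminorm at most $\sqrt{2t}$. Let $p_x(y)=|x-y|=f(x)+f(y)-k(x,y)$. By (A.6),
$$\sigma(p_x)\le\sqrt{2t}+\sqrt{2f(x)}.$$

Translate $U$ so that $f(0)\le t$. Then $|U|\le4t$ on $A_t$, and $\sigma(p_0)\le2\sqrt{2t}$. If $|x|\le8t$, then $f(x)\le9t$, so $\sigma(p_x)\le4\sqrt{2t}$.

If $|x|>8t$, put $\theta=x/|x|$. For $|y|,|\tilde y|\le4t$ we have $p_x(y)+p_x(\tilde y)\ge|x|\ge|y|+|\tilde y|$. Dividing the difference of squares by this sum gives
$$|p_x(y)-p_x(\tilde y)|\le2|\theta\cdot(y-\tilde y)|+|p_0(y)-p_0(\tilde y)|.$$
Again $\sigma(p_x)\le4\sqrt{2t}$. The value of $Kh$ at $U=x$ is $\langle h,f\rangle-\langle h,p_x\rangle$, so (A.8) follows.

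*Proof of (A.9).* Let $\Gamma$ be the operator on $\mathcal H_t$ with quadratic form $|E(hU)|^2$. It has rank at most $q$ and trace $\tau_t$. By (A.7), its operator norm is at most $2t$. The range of $\Pi$ has codimension at most one in $\mathcal H_t$, so $\mathrm{tr}(\Pi\Gamma\Pi)\ge\tau_t-2t$. Therefore
$$\|\Pi\Gamma\Pi\|^2\ge(\tau_t-2t)_+^2/q.$$

Let $F$ be multiplication by $f\mathbf 1_{A_t}$. On the range of $\Pi$ we have $Kh=Rh$, so (A.7) gives
$$0\preceq\Pi\Gamma\Pi+\tfrac12w_t\otimes w_t\preceq\Pi(FR+RF)\Pi.$$
The last operator has Hilbert–Schmidt norm at most $2t\varepsilon$. The two summands in the middle have a nonnegative Hilbert–Schmidt inner product. Comparing squared norms proves (A.9). □

### A.4 Predictors with MDC close to one

Suppose that $V$ is not two-valued and that $\mathrm{MDC}(V|U_n)\to1$. Realize all the $U_n$ on one probability space with $V$, normalize each as in Section A.3, and suppress the index $n$. Choose the sign of $\phi$ so that $\langle V,\phi\rangle\ge0$. Let $a$ be a median of $f(U)$, and put
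$$b=\|V-\phi\|,\qquad s=11\sqrt a.$$

**Lemma 4.** Along this sequence the following statements hold.

1. $\varepsilon\to0$, $b\to0$, and $1-\mathrm{MDC}(V|U)^2\ge\{1-o(1)\}(b^2+\varepsilon^2/2)$.
2. If $t=t_n$ satisfies $P(A_t)\to1$, then $\liminf\|w_t\|^2\ge\Delta$ and $E(\phi^4\mathbf 1_{A_t})=O(t\varepsilon)$.
3. $a\to\infty$, and both $f/a$ and $|U-U'|/(2a)$ tend to one in probability.
4. $\varepsilon^2\ge\{1-o(1)\}a^2/q$ and $\liminf\sqrt q\,\varepsilon^2\ge\Delta/2$.
5. $T(s)^{1/2}\le b+o(\varepsilon)$.
6. $EV_s^4=O\{s^2(\varepsilon+b^2)\}$.

*Proof.*

(1) Put $\beta^2=1-\langle V,\phi\rangle^2=b^2(1-b^2/4)$. The operator norm of $R$ is at most $\min(1,\varepsilon)$, and $R\phi=0$. Hence
$$\mathrm{MDC}(V|U)^2\le\frac{1-\{1-\min(1,\varepsilon)\}\beta^2}{\sqrt{1+\varepsilon^2}}.$$
This forces $\varepsilon\to0$ and then $\beta\to0$. Since $b^2\le2$, also $b\to0$. Expanding the right side gives the inequality.

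(2) Write $w_t=(\phi^2-x\phi-y)\mathbf 1_{A_t}$. Choose $C$ such that $P(|V|=C)=0$ and $V$ is nonconstant on $\{|V|\le C\}$. The Gram matrix of $(1,\phi)$ on $A_t\cap\{|\phi|\le C\}$ converges to a nonsingular matrix. Therefore
$$|x|+|y|=O(1+\|w_t\|).$$
If $\|w_t\|^2$ has a finite limit along a subsequence, pass to a further subsequence on which $x$ and $y$ converge and $\phi\to V$, $\mathbf 1_{A_t}\to1$ almost surely. Fatou's lemma shows that the limit is at least $\Delta$.

Since $\Delta>0$, it also follows that $E(\phi^4\mathbf 1_{A_t})=O(1+\|w_t\|^2)=O(\|w_t\|^2)$. Finally, $\|w_t\|^2\le4t\varepsilon$ by (A.9).

(3) The bound $\sigma(f)^2\le2t$ gives
$$E\{(f-f')^2\mathbf 1_{A_t}\mathbf 1'_{A_t}\}\le4t.\tag{A.10}$$
For positive $t\ge4a$, restrict this expectation to pairs with one value in $(t/2,t]$ and the other at most $a$. We find that $P(t/2<f\le t)\le64/t$. Summing over dyadic values of $t$ gives
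$$P(f>y)\le64/y\qquad\text{for positive }y\ge2a.$$

If $a$ were bounded along a subsequence, we could choose $t\to\infty$ with $t\varepsilon\to0$. Then $P(A_t)\to1$ and $\|w_t\|^2\le4t\varepsilon\to0$, contradicting part 2. Thus $a\to\infty$ and $P(A_{2a})\to1$.

Now (A.10) with $t=2a$ gives $(f-f')/a\to0$ in probability. Since $a$ is a median, $f/a\to1$ in probability. The last assertion follows from $|U-U'|=f+f'-k$ and $Ek^2=1+\varepsilon^2$.

(4) By part 3, we can choose $t$ with $t/a\to1$ and $P(A_t)\to1$. Fatou's lemma gives $\tau_t\ge\{2-o(1)\}a^2$. Hence (A.9) yields
$$\varepsilon^2\ge\{1-o(1)\}\left(\frac{a^2}q+\frac{\|w_t\|^4}{16a^2}\right)\ge\{1-o(1)\}\frac{\|w_t\|^2}{2\sqrt q}.$$
Together with part 2, this proves both claims.

(5) Let $\phi_0$ be the orthogonal projection of $\phi$ onto $\mathcal H_{2a}$, and let $\phi_1=\phi-\phi_0$. Since $\phi\to V$ in $L^2$, $EV=0$ and $P(A_{2a})\to1$, we have $\|\phi_1\|\to0$. The equation $K\phi=\phi$ reads
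$$(1-\|\phi_1\|^2)\phi=K\phi_0+R\phi_1.$$
Set $\chi=K\phi_0/(1-\|\phi_1\|^2)$. By (A.8), $|K\phi_0|\le10\sqrt a$. Thus, for large $n$,
$$|\chi|\le s,\qquad\|\phi-\chi\|=o(\varepsilon).\tag{A.11}$$
Since $V_s$ is the closest variable to $V$ that is bounded by $s$, we get $T(s)^{1/2}\le\|V-\chi\|\le b+o(\varepsilon)$.

(6) We first sharpen the tail bound for $f$. Take $n$ so large that $|\chi|\le s$ and $\|\phi-\chi\|\le\varepsilon\le1$. For $t\ge512s^2$, let $B=\{t/2<f\le t\}$, let $\pi=P(B)$, and put
$$h=\mathbf 1_B-\frac{\pi}{P(A_a)}\mathbf 1_{A_a}\in\mathcal H_t.$$
Since $\pi\le1/2\le P(A_a)$, we have $E|h|=2\pi$, $\|h\|^2\le2\pi$ and $\langle h,f\rangle\ge\pi t/4$. By (A.11),
$$(E|h\phi|)^2\le8\pi^2s^2+4\varepsilon^2\pi.$$
Substituting $K=\phi\otimes\phi+R$ in (A.7) gives
$$\frac{\pi^2t^2}{16}\le2t(E|h\phi|)^2+2t\varepsilon\|h\|^2\le16t\pi^2s^2+12t\varepsilon\pi.$$
Therefore $\pi\le384\varepsilon/t$. With $t_0=256s^2$, dyadic summation gives $P(f>t_0)\le384\varepsilon/t_0$. By part 2,
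$$E\min(|\phi|,s)^4\le E(\phi^4\mathbf 1_{A_{t_0}})+s^4P(f>t_0)=O(s^2\varepsilon).$$
Finally, $|V_s|\le\min(|\phi|,s)+\min(|V-\phi|,s)$, and the last term has fourth moment at most $s^2b^2$. □

### A.5 Proofs of the remaining results

*Proof of Theorem 2.* For each $q$, choose $U_q\in\mathbf R^q$ with
$$\mathrm{MDC}(V|U_q)^2\ge M_q(V)-1/q.\tag{A.12}$$
By Lemma 1, $\mathrm{MDC}(V|U_q)\to1$, so Lemma 4 applies. Its parts 1 and 4 give $\liminf\sqrt q\,(1-M_q)\ge\Delta/4$. Since $M_q$ is nondecreasing, $M_q<1$ for every $q$. Together with Lemma 2, this also proves that the tail condition is sufficient.

Conversely, suppose that $\sqrt q\,(1-M_q)\to\Delta/4<\infty$. Parts 1 and 4 of Lemma 4 give
$$b^2=o(q^{-1/2}),\qquad\varepsilon^2=O(q^{-1/2}),\qquad a^2=O(q\varepsilon^2)=O(q^{1/2}).$$
Thus $s\le Cq^{1/8}$ for some constant $C$, and part 5 gives $T(Cq^{1/8})=o(q^{-1/2})$. Since $T$ is nonincreasing, $T(t)=o(t^{-4})$. The inequality $t^2P(|V|>2t)\le T(t)$ now gives the tail condition. □

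*Proof of Theorem 3.* Lemma 1 gives the upper bound and $M_q\to1$. For the lower bound, take the sequence (A.12) and set $t=s$ in (3). This is allowed for large $q$ because $s\to\infty$. Parts 4–6 of Lemma 4 give
$$\Psi_q(V)\le\frac{s^4}q+\frac{(EV_s^4)^2}{s^4}+T(s)=O(b^2+\varepsilon^2).$$
By part 1, the right side is $O(1-M_q+1/q)$, which is $O(1-M_q)$ by Theorem 2. The finitely many remaining values of $q$ are absorbed into $c_V$, since each $M_q<1$.

For a power tail, $T(t)\asymp t^{2-\alpha}$. The term $(EV_t^4)^2/t^4$ is of order $t^{-4}$ when $\alpha>4$, and is $O(t^{2-\alpha})$ when $2<\alpha\le4$. Minimizing $t^4/q+t^{-\min(4,\alpha-2)}$ gives the stated exponent. □

*Proof of Proposition 1.* By parts 1, 3 and 4 of Lemma 4, $a^2/q_n\to0$ and $a\to\infty$, so $q_n\to\infty$. The statement about distances is part 3, after undoing the rescaling of $U_n$. □

*Proof of Proposition 2.* For a recoding $U$, we have $E\{V\Phi(U)\}=E\{m\Phi(U)\}$. Therefore
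$$\mathrm{MDC}(V|U)^2=\eta^2\,\mathrm{MDC}(m/\eta\,|\,U)^2.$$
Every joint law of $(m,U)$ with the correct first marginal arises from a recoding: draw $U$ from its conditional law given $m$, using independent randomness. Taking the supremum proves the identity, and Lemma 1 gives the limit. □
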